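# Which Energy Profiles Can a First Layer Learn under Weight Decay? A Spin Glass Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear CNN, the energy profile of the first layer approaches whitening according to an explicit formula, and this formula also fits nonlinear CNNs well. We ask which profiles are possible when the later layers and the loss are arbitrary. We assume weight decay on the first layer and training to a global minimum or to Gibbs equilibrium. We also assume that the law of the whitened patches and labels is rotation invariant, as it is for independent Gaussian patches with random labels.

For wide layers, the only constraint is that the expected profile never goes past whitening. Our main result concerns layers of bounded rank, with energy averaged over large bands of principal components. Their limiting profiles are exactly the mixtures of ridge regression profiles, with a range of negative ridge parameters included. This gives a sharp lower bound on the energy such a layer passes from weak components, and the linear CNN attains it. The bound can fail when the number of filters is any fixed positive fraction of the band size.

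## 1 Introduction

CNNs with little in common end up with similar first layers. Chowers and Weiss [5] quantified this through the *energy profile*, the sensitivity $e_i$ of the filter bank to the $i$th principal component of the image patches. Let $\lambda_i^2$ be the variance of that component. For a linear CNN after $t$ gradient steps of size $\eta$, they derived
$$e_i\propto \frac{|1-(1-\eta\lambda_i^2)^t|}{\lambda_i}.\tag{1}$$
This profile approximately whitens the strong components and suppresses the weak ones. They found that it also fits VGG and ResNet.

One might expect a nonlinear network to do better. It could whiten the strong components exactly and discard the weak ones, which mostly carry noise. Ruling this out requires an argument that covers all architectures at once.

In this paper we give such an argument. We place no restriction on the later layers, the loss or the sample size. We do require weight decay, training to a global minimum or Gibbs equilibrium, and a rotational symmetry of the data. Under these assumptions we show the following.

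- No network goes past whitening on average, and wide layers obey no other constraint (Section 3).
- Over large bands of components, **a layer of bounded rank learns a mixture of ridge profiles**, and every mixture occurs (Section 4).
- In the same limit, **no such layer passes from whitening to suppression more sharply than the linear CNN with weight decay**. For $2\le t<\infty$ and $\eta\max_i\lambda_i^2<1$, formula (1) is strictly too sharp. The bound fails for proportionally many filters, however small the proportion (Section 5).

## 2 Quantifying Whitening using Output Energy

The training set consists of centered random patches $p_1,\dots,p_N\in\mathbb R^d$, grouped into images in any way, and labels $y$. Let $u_i$ be the population PCA vectors and $\lambda_i^2>0$ their variances. The filters are the columns of $W\in\mathbb R^{d\times K}$.

**Definition 2.1.** The *energy profile* is $e_i^2=\|W^Tu_i\|^2/K$. The *output energy* of component $i$ is $\lambda_i^2e_i^2$.

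A layer whitens, in the sense of [5], when its output energy is constant in $i$.

**Definition 2.2.** A *network* is an objective
$$\mathcal L(W,\vartheta)=F\big((W^Tp_j)_{j\le N},y,\vartheta\big)+\gamma\|W\|_F^2,$$
where $\gamma>0$, the vector $\vartheta$ holds all other parameters, and $F\ge0$ is any Borel function. It is *trained* if $(W,\vartheta)$ is a measurable global minimizer, or a sample from the density proportional to $e^{-\mathcal L/T}$ for some $T>0$. We assume that the minimizer or density exists almost surely.

This allows any depth, activation, pooling and normalization. The second notion of training is the equilibrium of gradient descent with Langevin noise.

**Definition 2.3.** Let $z_{ji}=u_i^Tp_j/\lambda_i$. A set $I$ of components is *isotropic* if the law of $(z,y)$ is unchanged whenever one orthogonal matrix is applied to $(z_{ji})_{i\in I}$ in all patches simultaneously.

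This strengthens the assumption in [5] that labels are uncorrelated with PCA coefficients. It holds for independent Gaussian patches with random labels. It still holds if the labels depend arbitrarily on the components outside $I$. It generally fails for overlapping patches.

## 3 Can a Network Go Past Whitening?

Going past whitening would mean giving a weaker component more output energy than a stronger one.

**Theorem 3.1.** *Consider a trained network with $\mathbb E\|W\|_F^2<\infty$. If $\{i,j\}$ is isotropic and $\lambda_i>\lambda_j$, then $\lambda_i^2\,\mathbb Ee_i^2\ge\lambda_j^2\,\mathbb Ee_j^2$.*

**Theorem 3.2.** *Let the patches be independent Gaussians with $\lambda_1\ge\dots\ge\lambda_d$. Let $\pi_1\ge\dots\ge\pi_d\ge0$, with $\pi_i=\pi_j$ whenever $\lambda_i=\lambda_j$. There is a network with $d$ filters, squared loss and random labels whose global minimizers satisfy $\lambda_i^2e_i^2\to\pi_i$ in mean, as $N\to\infty$ and then $\gamma\to0$.*

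*Proof Sketch.* In whitened coordinates the loss has no preferred direction, while weight decay charges $\lambda_i^{-2}$ per unit of output energy. Swapping two coordinates gives the first theorem. For the second, we build a loss that fixes the covariance of the filter responses. Weight decay then sorts its eigenvalues. Full proofs are in Appendices A and B. ∎

Thus wide layers can whiten some components exactly and discard the rest. We now show that narrow layers are far more constrained.

## 4 Theory in Narrow First Layers

Single entries of a profile need not concentrate. Even in the linear model of [5], each carries a half-normal factor whose relative fluctuations persist as $N\to\infty$. We therefore average over bands.

Fix levels $\mu_1>\dots>\mu_m>0$ and put $s_a=\mu_a^{-2}$.

**Definition 4.1.** Disjoint sets $I_1,\dots,I_m$ of $n$ components each are *$\delta$-bands* if their union $I$ is isotropic and $|\lambda_i-\mu_a|\le\delta$ for $i\in I_a$. Their *band profile* is
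$$q_a=\frac1n\sum_{i\in I_a}\lambda_i^2e_i^2.$$
Let $V$ have rows $V_i=\lambda_iW^Tu_i$ for $i\in I$. The layer is *$(r,\delta)$-narrow* if the $r$ largest squared singular values of $V$ sum to at least $(1-\delta)\|V\|_F^2$.

A layer with at most $r$ filters is always narrow. So is the model of [5] at zero initialization, with $r=1$, because its filters move together. Nothing is assumed about components outside the bands.

**Definition 4.2.** The *ridge cone* $\mathcal C(s)$ consists of the vectors
$$\left(\int_{[0,\infty]}\frac{d\nu(\tau)}{(1+\tau(s_a-s_1))^2}\right)_{a\le m},\tag{2}$$
where $\nu$ is a finite positive measure and $\infty\cdot0=0$.

Ridge regression on random labels has, for large $N$, the profile $\lambda/(\lambda^2+\gamma)$. Its output energy is proportional to the integrand of (2) at $\tau=\gamma/(1+\gamma s_1)$. This is also the profile of the linear CNN with weight decay, after rescaling $\gamma$.

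The value $\tau=0$ is whitening, and $\tau=1/s_1$ is infinite ridge. Larger values of $\tau$ correspond formally to $\gamma<-\mu_1^2$. At $\tau=\infty$ only the top band survives.

**Theorem 4.3.** *Fix the levels, $r\ge1$ and $\varepsilon>0$. There are $\delta>0$ and $n_0$ with the following property. For every trained network and all $\delta$-bands of size $n\ge n_0$, with probability at least $1-\varepsilon$, either the layer is not $(r,\delta)$-narrow or*
$$\operatorname{dist}_{\ell_1}\big(q,\mathcal C(s)\big)\le\varepsilon\|q\|_1.$$
*The constants do not depend on $F,N,d,K,\gamma,T$ or the data distribution.*

*Proof Sketch.* Isotropy turns training into the minimization of an arbitrary function plus a randomly rotated quadratic form. We regard this as a spin glass. After a negligible perturbation, Panchenko's synchronization theorem describes the overlaps in band 1 and band $b$ by increasing matrix paths $A$ and $B$. Rotating one band into the other gives an identity between these paths, which we solve exactly:
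$$B(1)=\int_0^1(I+c\widehat A)^{-1}A'(I+c\widehat A)^{-1}\,dt,\qquad \widehat A\succeq0,\quad c\propto s_b-s_1.$$
Its trace has the form (2). The full proof is in Appendix A. ∎

Call a probability vector $\pi$ a *narrow limit* if $q/\|q\|_1\to\pi$ in probability along some sequence of trained networks. Here we require $\delta_n$-bands of size $n\to\infty$ with $\delta_n\to0$, and layers that are $(r,\delta_n)$-narrow with probability tending to one, for a fixed $r$.

**Theorem 4.4.** *The narrow limits are exactly the probability vectors in $\mathcal C(s)$. Each is attained by global minimizers of networks with at most $m$ filters, squared loss, Gaussian patches and random labels.*

*Proof Sketch.* Theorem 4.3 gives one inclusion. For the other, a single cosine unit realizes any $\tau\in(0,\infty)$, and $m$ units suffice for a mixture. See Appendix B. ∎

## 5 Comparing the Theory to the Linear Formula

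Take three bands and let $\Delta=(s_3-s_1)/(s_2-s_1)>1$.

**Corollary 5.1.** *Every narrow limit with $\pi_2>0$ satisfies*
$$\frac{\pi_3}{\pi_1}\ \ge\ \Big(1+\Delta\big(\sqrt{\pi_1/\pi_2}-1\big)\Big)^{-2},\tag{3}$$
*with equality for ridge regression. Formula (1) violates (3) whenever $2\le t<\infty$ and $0<\eta\mu_1^2<1$.*

*Proof.* Normalize $\nu$ to have mass one. If the integrand of (2) equals $x$ in band 2, then in band 3 it equals
$$\frac{x}{(\Delta-(\Delta-1)\sqrt x)^2}=\Delta^{-2}\sum_{k\ge0}(k+1)(1-1/\Delta)^k\,x^{1+k/2}.$$
This is convex on $[0,1]$. Jensen's inequality gives (3), with equality for point masses.

Inequality (3) fails whenever $\pi^{-1/2}$ is a strictly convex function of $s$. For formula (1), $\pi^{-1/2}\propto(1-x^t)^{-1}$ with $x=1-\eta/s\in(0,1)$. The derivative of this function in $s$ is
$$\frac t\eta\Big(\sum_{j=0}^{t-1}x^{\,j-(t-1)/2}\Big)^{-2},$$
which is strictly increasing for $t\ge2$. ∎

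In particular, a narrow limit that whitens the top two bands exactly must whiten the third as well. For a numerical example, take variances $1$, $1/2$ and $1/10$. If the second band receives 95% of the output energy of the first, then the third receives more than 65%.

This is compatible with the empirical success of (1). For $u=\eta\lambda^2\in(0,1)$,
$$\frac{tu}{1+tu}\le1-(1-u)^t\le\frac{2tu}{1+tu},$$
so (1) is within a factor of two of a ridge profile (compare [1]). A high correlation may therefore fail to distinguish early stopping from equilibrium, whereas (3) separates them.

Finally, bounded rank cannot be replaced by rank equal to a small fraction of the band size.

**Theorem 5.2.** *For every $\kappa>0$ there are three levels and a sequence of two-layer quadratic networks with $\lceil\kappa n\rceil$ filters, Gaussian patches and random labels with the following property. The normalized band profiles of their global minimizers converge in probability to a positive vector that violates (3).*

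*Proof Sketch.* The learned matrix $VV^T$ is the positive part of a shifted Gaussian matrix. We compute its diagonal near the spectral edge. See Appendix B. ∎

## 6 Related Works

Whitening as a goal of early vision goes back to work such as [3]. Formula (1) is from [5]. Godfrey et al. [9] study frequency sensitivity through the representation cost of linear CNNs. Torralba and Weiss [26] obtain partial whitening for a specific contrastive loss.

The closest result for arbitrary architectures is due to Maennel et al. [14]. Using the same symmetry, they show that the filter covariance shares its eigenspaces with the patch covariance. They leave the shape of the resulting map between eigenvalues open. Theorems 3.1–4.4 determine its possible shapes for our notions of training, in the wide and narrow regimes.

Resolvent formulas for trained weights are familiar from high-dimensional convex estimation [12]. Nonconvex results concern particular classes of losses or need further conditions [2, 11], and replica symmetry can break in such problems [18]. Theorem 4.3 requires neither convexity nor replica symmetry. The spectral thresholding behind Theorem 5.2 is known for quadratic networks [7].

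Our tools come from spin glasses. The perturbation and synchronization are Panchenko's [22, 23], with a self-overlap perturbation as in [19]. Identity (7) below parallels the replica equations for random orthogonal models [15], and the transform used to solve it is the diagonalization of Parisi matrices [17].

Free energies of orthogonally invariant models were recently obtained in a replica symmetric regime [8] and, for Ising spins, at all temperatures [20]. For Ising spins, one would expect a profile of the form (2) by differentiating such a formula in the spectrum, and we claim no novelty for that case. Our application needs a statement that is uniform over all landscapes on matrices, which is Proposition A.6.

## 7 Discussion

With weight decay, isotropic data and training to equilibrium, the later layers influence the band profile of a narrow first layer only through a mixing measure. Every measure occurs, so this description cannot be tightened without further assumptions.

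Theorem 4.3 is asymptotic and gives no value for $n_0$. It therefore makes no numerical prediction for 64 filters on 27-dimensional patches. We do not treat overlapping patches or noiseless gradient descent stopped away from a global minimum. It remains open whether the theorem holds for every rank $r=o(n)$, which by Theorem 5.2 is the largest possible range.

## References

1. A. Ali, J. Z. Kolter, R. Tibshirani. A continuous-time view of early stopping for least squares regression. AISTATS, 2019.
2. K. Asgari, A. Montanari, B. Saeed. Local minima of the empirical risk in high dimension. arXiv:2502.01953.
3. J. Atick, A. Redlich. Towards a theory of early visual processing. *Neural Comput.*, 1990.
4. P. Biane. On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.*, 1997.
5. R. Chowers, Y. Weiss. What do CNNs learn in the first layer and why? arXiv:2206.02454.
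6. W. Dinkelbach. On nonlinear fractional programming. *Management Sci.*, 1967.
7. V. Erba, E. Troiani, L. Zdeborová, F. Krzakala. The nuclear route. arXiv:2505.17958.
8. Z. Fan, T. Misiakiewicz, L. Wang, G. Wen. Dynamical mean-field limit and replica-symmetric free energy for the orthogonally-invariant SK model. arXiv:2607.10102.
9. C. Godfrey et al. Testing predictions of representation cost theory with CNNs. arXiv:2210.01257.
10. O. Kellogg. On bounded polynomials in several variables. *Math. Z.*, 1928.
11. S. Liu, T. Adhikari, P. Pandit. Precise asymptotics of non-convex M-estimators. arXiv:2611.30798.
12. B. Loureiro et al. Learning Gaussian mixtures with generalised linear models. arXiv:2106.03791.
13. C. Maddison, D. Tarlow, T. Minka. A\* sampling. NeurIPS, 2014.
14. H. Maennel et al. What do neural networks learn when trained with random labels? arXiv:2006.10455.
15. E. Marinari, G. Parisi, F. Ritort. Replica field theory for deterministic models II. *J. Phys. A*, 1994.
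16. E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. 2019.
17. M. Mézard, G. Parisi. Replica field theory for random manifolds. *J. Physique I*, 1991.
18. A. Montanari, K. Zhou. Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model. arXiv:2606.28573.
19. J.-C. Mourrat. Free energy upper bound for mean-field vector spin glasses. *Ann. IHP Probab. Stat.*, 2023.
20. OpenAI. All-temperature pressure for orthogonally invariant Ising spin glasses. Preprint, github.com/openai/math, 2026.
21. D. Panchenko. The Parisi ultrametricity conjecture. *Ann. Math.*, 2013.
22. D. Panchenko. Free energy in the Potts spin glass. *Ann. Probab.*, 2018.
23. D. Panchenko. Free energy in the mixed $p$-spin models with vector spins. *Ann. Probab.*, 2018.
24. L. Pastur. On the spectrum of random matrices. *Theor. Math. Phys.*, 1972.
25. R. T. Rockafellar. *Convex Analysis*. 1970.
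26. A. Torralba, Y. Weiss. A theory of contrastive learning with natural images. arXiv:2607.07470.

## Appendix A: Proofs of Theorems on Arbitrary Networks

### A.1 Removing the architecture

**Lemma A.1.** *Let $I$ be isotropic and let $V$ have rows $\lambda_iW^Tu_i$, $i\in I$. Then $V$ has the law of a minimizer of*
$$L(V)+\sum_{i\in I}\lambda_i^{-2}\|V_i\|^2,\tag{4}$$
*where the minimum is finite, and the random function $L$ takes values in $(-\infty,\infty]$ and satisfies $L(O\,\cdot)\overset d=L$ for every orthogonal $O$.*

*Proof.* We have $W^Tp_j=\sum_iz_{ji}\lambda_iW^Tu_i$, so rotating $V$ is equivalent to rotating the data. For a global minimizer, divide $\mathcal L$ by $\gamma$ and take the infimum over all variables other than $V$.

For a Gibbs sample, we use the Gumbel construction [13]. Take an independent Poisson process of points $(W,\vartheta,x)$ with intensity $dW\,d\vartheta\,e^xdx$. After shifting $x$ by $\mathcal L/T$, the intensity becomes $e^{-\mathcal L/T}dW\,d\vartheta\,e^xdx$. Hence the point minimizing $\mathcal L+Tx$ exists and has the Gibbs law.

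Use $\mathcal L+Tx$ as the objective on these points, and $+\infty$ elsewhere. Rotations of $V$ preserve the intensity, so the first argument applies. ∎

**Proof of Theorem 3.1.** Let $J$ be the minimum of (4). Let $J'$ be the minimum after composing $L$ with the swap of rows $i$ and $j$. Then $J'\overset d=J$. Evaluating at the swapped minimizer gives
$$J'-J\le Z:=(\lambda_j^{-2}-\lambda_i^{-2})(\|V_i\|^2-\|V_j\|^2).$$
Clip $J'$ and $J$ to $[-k,k]$. Their difference then has mean zero and is at most the integrable variable $Z^+$. The reverse Fatou lemma, as $k\to\infty$, gives $\mathbb EZ\ge0$. ∎

### A.2 Synchronizing the bands

Fix $m$, $r$ and $s_1<\dots<s_m$. Let $\mathbb S$ be the Frobenius unit sphere in $\mathbb R^{mn\times r}$, and let $P_a$ project onto the $a$th block of $n$ rows. Put
$$R^a(U,U')=U^TP_aU',\qquad \mathbf R=\operatorname{diag}(R^1,\dots,R^m),\qquad q_a(U)=\operatorname{tr}R^a(U,U).$$
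Note that $\mathbf R$ is the ordinary overlap matrix of the vector spin configurations $(P_1U,\dots,P_mU)$.

Throughout, $O$ is Haar distributed on $SO(mn)$. We use the Poincaré inequality: a function of $O$ that is $c$-Lipschitz in Frobenius norm has variance at most $Cc^2/n$ [16]. We also use the following result.

**Theorem A.2** (Panchenko [21]; [22, Theorem 3]; [23, Section 5]). *Let $(\mathbf R_{ll'})_{l,l'\ge1}$ be a bounded positive semidefinite array of square blocks. Suppose its law is invariant under finite permutations of the indices and its diagonal blocks are deterministic. Suppose that for every $k\ge2$ and every bounded measurable $f$ of $(\mathbf R_{ll'})_{l,l'\le k}$,*
$$k\,\mathbb E fC_{1,k+1}=\mathbb Ef\,\mathbb EC_{12}+\sum_{l=2}^k\mathbb EfC_{1l}.\tag{5}$$
*Here $C_{ll'}$ is any continuous function of finitely many forms $v_j^T\mathbf R_{ll'}^{\circ p}v_j$, and $\circ p$ is any entrywise power $p\ge1$. Put $t_{ll'}=\operatorname{tr}\mathbf R_{ll'}$. Then almost surely $t_{23}\ge\min(t_{12},t_{13})$ and $\mathbf R_{12}=\Phi(t_{12})$, for a deterministic Lipschitz nondecreasing map $\Phi$ into the symmetric positive semidefinite matrices.*

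For each $n$, take any nonempty finite $\mathcal N\subset\mathbb S$ and any $\Lambda:\mathcal N\to\mathbb R$. Fix $\beta>0$ and consider the Gibbs measure on $\mathcal N$ with weights $e^H$, where
$$H(\sigma)=-\tfrac{\beta n}2\big(\Lambda(\sigma)+s\cdot q(O\sigma)\big)+h(O\sigma).$$
The perturbation $h$ is independent of $O$. Write $\langle\cdot\rangle$ for the average over independent samples $\sigma^l$. Put $U^l=O\sigma^l$, $\mathbf R_{ll'}=\mathbf R(U^l,U^{l'})$ and $\|h\|_*=\sup_{\|U\|_F\le1}\|\nabla h(U)\|_F$.

**Lemma A.3.** *One can choose $h$ with $h(0)=0$ and $\mathbb E\|h\|_*=o(n)$ so that every limit in law of $(\mathbf R_{ll'})$ satisfies the hypotheses of Theorem A.2.*

*Proof.* Consider the countably many kernels $C=\prod_j(v_j^T\mathbf R^{\circ p}v_j)^{k_j}$ with rational $v_j$. Each is the inner product of a homogeneous polynomial map evaluated at $U$ and at $U'$. It is therefore the covariance of a Gaussian homogeneous polynomial $h_C$. Take these polynomials independent.

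On the unit ball, a homogeneous polynomial of degree $k$ satisfies $\|h_C\|_*\le k\sup|h_C|$ [10]. Its supremum is thus at most twice its maximum on a $1/(2k)$-net, which has $e^{O(n)}$ points. So there is $c_C$, independent of $n$, with $\operatorname{Var}h_C(U)\le c_C^2$ on the ball and $\mathbb E\|h_C\|_*^2\le c_C^2n$. Choose $w_C>0$ with $\sum_Cw_Cc_C\le1$.

Let $X_1,X_2,\dots$ list the functions $n^{3/8}w_Ch_C$ and the finitely many entries of $n^{3/4}\mathbf R(U,U)$. Set $h=\sum_\iota x_\iota X_\iota$ with $x_\iota\in[0,3]$. Then $\mathbb E\|h\|_*^2=O(n^{7/4})$.

Let $\psi=\log\sum_\sigma e^{H(\sigma)}$. It is $O(n+\|h\|_*)$-Lipschitz in $O$. The Haar and Gaussian Poincaré inequalities give $\operatorname{Var}\psi=O(n)$, uniformly in $x$.

Fix one term $X$ with coefficient $x$, and put $\bar\psi=\mathbb E\psi$. Both $\psi$ and $\bar\psi$ are convex in $x$. Also $|\bar\psi'|=O(n^{3/4})$, using integration by parts when $X$ is Gaussian. Hence
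$$\int_1^2\mathbb E\langle(X-\langle X\rangle)^2\rangle\,dx=\bar\psi'(2)-\bar\psi'(1)=O(n^{3/4}).$$
For $0<y\le1$, convexity gives
$$|\psi'(x)-\bar\psi'(x)|\le\bar\psi'(x+y)-\bar\psi'(x-y)+\frac1y\sum_{x'\in\{x,x\pm y\}}|\psi-\bar\psi|(x').$$
Taking $y=n^{-1/8}$ and using $\psi'=\langle X\rangle$, we obtain
$$\int_1^2\mathbb E\langle|X-\mathbb E\langle X\rangle|\rangle\,dx=O(n^{5/8}).$$
Therefore $\sum_\iota2^{-\iota}\min\{1,n^{-3/4}\mathbb E\langle|X_\iota-\mathbb E\langle X_\iota\rangle|\rangle\}$ tends to zero on average over $x\in[1,2]^{\mathbb N}$. Choose deterministic coefficients along which it tends to zero.

For the non-Gaussian terms, this says that $\mathbf R_{11}$ concentrates. For a Gaussian term and a bounded continuous $f$ of the overlaps of $k$ samples, integration by parts gives
$$\mathbb E\langle fX(U^1)\rangle=xw_C^2n^{3/4}\,\mathbb E\Big\langle f\Big(\sum_{l\le k}C_{1l}-kC_{1,k+1}\Big)\Big\rangle.$$
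The left side is $\mathbb E\langle f\rangle\mathbb E\langle X\rangle+o(n^{3/4})$, and $\mathbb E\langle X\rangle=xw_C^2n^{3/4}\mathbb E\langle C_{11}-C_{12}\rangle$. The $C_{11}$ terms cancel in the limit, leaving (5). Approximation extends (5) to all the required $f$ and $C$. ∎

Fix such a limit. Let $\zeta$ be the law of $t_{12}$ and put $\Omega=\operatorname{supp}\zeta\cup\{0,1\}$. Positivity of the array and symmetry of $\mathbf R_{12}$ give $0\preceq\mathbf R_{12}\preceq\mathbf R_{11}$, so $\Omega\subset[0,1]$.

Keep $\Phi$ on $\operatorname{supp}\zeta$, set $\Phi(0)=0$ and $\Phi(1)=\mathbf R_{11}$, and interpolate linearly on the gaps of $\Omega$. These definitions agree because $\operatorname{tr}\Phi(t)=t$ on the support. The resulting path is Lipschitz and nondecreasing.

Fix $b>1$. Let $A$ and $B$ be blocks $1$ and $b$ of $\Phi$, and put $c=\beta(s_b-s_1)>0$. With bars denoting $\zeta$-averages, define
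$$M(t)=(A(1)-\bar A)B(t)+A(t)(B(1)-\bar B)-\int_{[0,t)}(A(t)-A(u))(B(t)-B(u))\,d\zeta(u).\tag{6}$$

### A.3 Rotating one band into another

**Lemma A.4.** *For every $t\in\Omega$,*
$$A(t)-B(t)=cM(t).\tag{7}$$

*Proof.* Take a row $i$ in block 1 and a row $j$ in block $b$, regarded as column vectors. Let $E_{ij}$ generate the rotation $\dot U_i=U_j$, $\dot U_j=-U_i$. Under $O\mapsto e^{\epsilon E_{ij}}O$,
$$\dot H=cn\,U_i^TU_j+\nabla h(U)\cdot E_{ij}U.$$
For continuous $\varphi$, let $f=\varphi(t_{12})U_i^1(U_j^2)^T$. The rotation fixes $t_{12}$. Invariance of Haar measure gives
$$\mathbb E\big\langle\dot f+f\,(\dot H(\sigma^1)+\dot H(\sigma^2)-2\dot H(\sigma^3))\big\rangle=0.$$

Sum over $i,j$ and divide by $n$. Each entry of a term containing $h$ has the form $n^{-1}\varphi\,\nabla h(U^l)\cdot(xy^T-yx^T)U^l$ with $\|x\|,\|y\|\le1$. These terms vanish in the limit by Lemma A.3. What remains is
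$$\mathbb E\,\varphi(t_{12})(R^1_{12}-R^b_{12})=c\,\mathbb E\,\varphi(t_{12})\big(R^1_{11}R^b_{12}+R^1_{12}R^b_{22}-2R^1_{13}R^b_{32}\big).\tag{8}$$

Condition on $t_{12}=t$. By (5), each of $t_{13}$ and $t_{23}$ has law $(\zeta+\delta_t)/2$. By the inequality in Theorem A.2, either $t_{13}=t_{23}<t$ or $\min(t_{13},t_{23})=t$. Expanding $(A(t_{13})-A(t))(B(t_{23})-B(t))$ therefore gives
$$2\,\mathbb E[A(t_{13})B(t_{23})\mid t]=\bar AB(t)+A(t)\bar B+\int_{[0,t)}(A(t)-A(u))(B(t)-B(u))\,d\zeta(u).$$
Substitution in (8) proves (7) for $\zeta$-almost every $t$, and continuity extends it to the support. At $t=0$ both sides vanish.

For $t=1$, repeat the argument with one sample and $f=U_i^1(U_j^1)^T$. This gives $A(1)-B(1)=c\,(A(1)B(1)-\overline{AB})$. Expanding (6) shows that the right side is $cM(1)$. ∎

**Lemma A.5.** *With $h$ as in Lemma A.3, every limit point of $\mathbb E\langle q(U^1)\rangle$ lies in $\mathcal C(s)$.*

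*Proof.* Pass to a subsequence on which the array converges. For a Lipschitz matrix path $X$, define
$$\widehat X(t)=X(1)-\int X(t\vee u)\,d\zeta(u)=\int_t^1\zeta([0,u])X'(u)\,du.$$
Differentiating (6) gives $M'=\widehat AB'+A'\widehat B$ almost everywhere. Thus $\zeta([0,t])M'=-(\widehat A\widehat B)'$, and so $\widehat M=\widehat A\widehat B$.

For $t\in\Omega$, the value $\widehat X(t)$ depends only on the restriction of $X$ to $\Omega$. Hence (7) gives $\widehat A-\widehat B=c\widehat A\widehat B$ on $\Omega$. Since $\widehat A\succeq0$, the matrix $\Gamma=(I+c\widehat A)^{-1}$ exists on all of $[0,1]$, and
$$I-c\widehat B=\Gamma\quad\text{on }\Omega.$$

*Points of $\Omega$.* The Lipschitz function $A-B-cM$ vanishes on $\Omega$, so its derivative vanishes almost everywhere on $\Omega$. There we have $A'(I-c\widehat B)=(I+c\widehat A)B'$, that is, $B'=\Gamma A'\Gamma$.

*Gaps of $\Omega$.* On a gap $(t,t')$, the function $\zeta([0,u])$ equals a constant $x$, and
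$$\widehat A(u)=\widehat A(t)-x(A(u)-A(t)),\qquad \widehat B(u)=\widehat B(t')+x(B(t')-B(u)).$$
Write $[X]=X(t')-X(t)$. In $M'$, the terms containing $x$ form the derivative of $x(A(u)-A(t))(B(t')-B(u))$, which vanishes at both endpoints. Thus $[M]=\widehat A(t)[B]+[A]\widehat B(t')$. By (7),
$$[B]=\Gamma(t)[A]\Gamma(t').$$
On the gap, $\Gamma'=cx\Gamma A'\Gamma$ and $\Gamma(t)^{-1}=\Gamma(u)^{-1}+cx(A(u)-A(t))$. Consequently
$$\frac d{du}\Big(\Gamma(t)(A(u)-A(t))\Gamma(u)\Big)=\Gamma(u)A'(u)\Gamma(u),$$
and so $[B]=\int_t^{t'}\Gamma A'\Gamma$.

Adding the contributions of $\Omega$ and its gaps gives
$$\operatorname{tr}B(1)=\int_0^1\operatorname{tr}\Big(A'\big(I+(s_b-s_1)\beta\widehat A\big)^{-2}\Big)\,dt.$$
This also holds trivially for $b=1$. Define $\nu(E)=\int_0^1\operatorname{tr}\big(A'\,\mathbf 1_E(\beta\widehat A)\big)dt$. This measure is positive because $A'\succeq0$, is supported on $[0,\infty)$, and does not depend on $b$. We have obtained (2). ∎

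### A.4 Passing to minimizers

For $\Lambda:\mathbb S\to(-\infty,\infty]$ with finite infimum, put
$$G(s')=\inf_{\sigma\in\mathbb S}\{\Lambda(\sigma)+s'\cdot q(O\sigma)\}.$$
This is concave and 1-Lipschitz in $s'$ for the maximum norm. It is $2\|s'\|_\infty$-Lipschitz in $O$, so its variance is $O(1/n)$ uniformly in $\Lambda$.

**Proposition A.6.** *For every $\varepsilon>0$ there are $\eta>0$ and $n_1$ such that the following holds for all $n\ge n_1$ and all $\Lambda$. With probability at least $1-\varepsilon$, every $\sigma$ with $\Lambda(\sigma)+s\cdot q(O\sigma)<G(s)+\eta$ has $q(O\sigma)$ within $\ell_1$ distance $\varepsilon$ of $\mathcal C(s)$.*

*Proof.* Otherwise there are counterexamples with $n\to\infty$, $\eta\to0$ and $\inf\Lambda=0$. Along a subsequence, $\mathbb EG$ converges pointwise to a finite concave function $g$. Along a further subsequence, almost surely $G\to g$ pointwise.

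Every $\sigma$ as in the statement satisfies
$$G(s')\le G(s)+\eta+(s'-s)\cdot q(O\sigma)\quad\text{for all }s'.$$
All limit points of the corresponding profiles therefore lie in the superdifferential $\partial g(s)$. We reach a contradiction by proving $\partial g(s)\subset\mathcal C(s)$.

First we show that these two sets meet. Take an $\alpha$-net of $\mathbb S$ with at most $(3/\alpha)^{mnr}$ points. Assign to each point the infimum of $\Lambda$ within distance $\alpha$, and discard points with infinite value. This changes $G(s')$ by at most $2\alpha\|s'\|_\infty$.

Apply Lemma A.5 on this net, obtaining a limit point $\bar q\in\mathcal C(s)$. Since $\langle H\rangle\ge\max H-\log|\mathcal N|$ and $\mathbb E\sup_{\mathbb S}|h|=o(n)$,
$$g(s')\le g(s)+(s'-s)\cdot\bar q+2\alpha(\|s\|_\infty+\|s'\|_\infty)+\frac{2mr}{\beta}\log\frac3\alpha.$$
Let $\beta\to\infty$ and then $\alpha\to0$. Any limit point of $\bar q$ lies in $\partial g(s)\cap\mathcal C(s)$.

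The same argument works at every strictly increasing vector $s'$. Hence $\nabla g(s')\in\mathcal C(s')$ wherever the gradient exists near $s$.

The integrand of (2) is jointly continuous in such $s'$ and $\tau\in[0,\infty]$, and the mass of $\nu$ is the first coordinate. By weak compactness, limits of these gradients as $s'\to s$ lie in $\mathcal C(s)$. Their closed convex hull is $\partial g(s)$ [25, Theorem 25.6]. As $\mathcal C(s)$ is closed and convex, the inclusion follows. ∎

**Proof of Theorem 4.3.** Apply an independent Haar rotation in Lemma A.1 and condition on $L$. Then $V=OX$, where $X$ minimizes
$$J_O(X)=L(X)+\sum_{i\in I}\lambda_i^{-2}\|(OX)_i\|^2.$$
The norm of $X$ need not concentrate. We remove it with a device from fractional programming [6]. Let $J^*=\min J_O$, and choose a quantile $v$ with
$$\mathbb P(J^*\le v)\ge1-\varepsilon/3,\qquad\mathbb P(J^*\ge v)\ge\varepsilon/3.$$

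For each nonzero $(r,\delta)$-narrow $X$, choose $\sigma(X)\in\mathbb S$ so that $\sigma\sigma^T$ is the best rank $r$ approximation of $XX^T$, rescaled to trace one. It is within $2\delta$ of $XX^T/\|X\|_F^2$ in trace norm. Hence, for small $\delta$ and all $O$,
$$\left|\frac{J_O(X)-v}{\|X\|_F^2}-\frac{L(X)-v}{\|X\|_F^2}-s\cdot q(O\sigma(X))\right|\le C\delta,\tag{9}$$
where $C$ depends only on the levels.

Let $\Lambda(\sigma)$ be the infimum of $(L(X)-v)/\|X\|_F^2$ over these $X$ with $\sigma(X)=\sigma$. If $\Lambda\equiv\infty$, there is no nonzero narrow minimizer and nothing to prove.

On the event $J^*\ge v$, inequality (9) gives $G(s)\ge-C\delta$. In particular $\Lambda$ is bounded below. This event has probability at least $\varepsilon/3$, and $\operatorname{Var}G(s)=O(1/n)$. Chebyshev's inequality therefore gives $G(s)\ge-2C\delta$ with probability at least $1-\varepsilon/3$, once $n$ is large in terms of the levels, $\delta$ and $\varepsilon$.

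When this bound and $J^*\le v$ both hold, every nonzero narrow minimizer satisfies
$$\Lambda(\sigma(X))+s\cdot q(O\sigma(X))\le C\delta\le G(s)+3C\delta.$$
Apply Proposition A.6 with $\varepsilon/3$, and choose $\delta$ so that $3C\delta<\eta$ and $2\delta\le\varepsilon/3$. The normalized band profile is within $2\delta$ of $q(O\sigma(X))$, and hence within $\varepsilon$ of $\mathcal C(s)$. The three exceptional events have total probability at most $\varepsilon$. ∎

## Appendix B: Networks that Attain the Limits

In all three constructions each image is one Gaussian patch, and the labels are independent uniform signs. The loss is the mean squared error, summed over outputs. We write $S=\operatorname{diag}(\lambda_i^{-2})$ and use all $d$ rows of $V$, so that $\|W\|_F^2=\operatorname{tr}(SVV^T)$.

**Proof of Theorem 3.2.** Let $D=d\operatorname{diag}(\pi)$. For $k\le l$, put $c_{kl}=D_{kk}+2D_{kl}+D_{ll}$ and use the output $((w_k+w_l)^Tp)^2-3c_{kl}$. If $(w_k+w_l)^Tp$ has variance $x$, the population loss of this output is $3(x-c_{kl})^2+6c_{kl}^2+1$. The total is thus minimized exactly when $V^TV=D$.

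For fixed $\gamma$, the minimizers are uniformly bounded. By the uniform law of large numbers they approach the regularized population minimizers. As $\gamma\to0$, these approach the minimizers of $\operatorname{tr}(SVV^T)$ subject to $V^TV=D$.

Under this constraint, the sum of any $j$ diagonal entries of $VV^T$ is at most $\sum_{i\le j}D_{ii}$. Summation by parts shows that a minimizer has equality for the first $j$ entries whenever $\lambda_j>\lambda_{j+1}$. Equality also holds for $j=d$.

Within a group of equal $\lambda_i$, adding one entry to the preceding groups shows that it is at most $D_{ii}$. The group sum then forces equality. Hence $\lambda_i^2e_i^2=D_{ii}/d=\pi_i$. ∎

**Proof of Theorem 4.4.** It remains to realize each probability vector in $\mathcal C(s)$. Take $d=mn$, $\lambda_i=\mu_a$ on $I_a$, and $\gamma=1$. Consider one filter with its own output $\alpha\cos(b\,w^Tp+\phi)$, where $\alpha,b,\phi$ are fixed. In whitened coordinates $v$, its population objective is
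$$1+\frac{\alpha^2}2\big(1+\cos(2\phi)\,e^{-2b^2\|v\|^2}\big)+v^TSv.$$
Put $\rho=-\alpha^2b^2\cos2\phi$ and suppose $\rho>-s_1$. Then $v=0$ is the unique minimizer. This is clear if $\cos2\phi\le0$, and follows from $e^{-x}\ge1-x$ otherwise. The Hessian at zero is $2(S+\rho I)$.

The empirical minimizers are bounded, and the objective converges with two derivatives uniformly on bounded sets. A Taylor expansion and the central limit theorem give
$$\sqrt N\,v\Rightarrow(S+\rho I)^{-1}\xi,\qquad\xi\sim N(0,\varsigma I),\quad\varsigma=\alpha^2b^2\sin^2\phi\,(1+\alpha^2\cos^2\phi).$$
As $n\to\infty$, the band averages of the squared entries tend to $\varsigma/(s_a+\rho)^2$. This is a multiple of the integrand of (2) at $\tau=1/(s_1+\rho)$.

Choosing $\phi\in\{\pi/6,\pi/4,\pi/3\}$ and the product $\alpha b$ gives any $\tau\in(0,\infty)$. Varying $\alpha$ with that product fixed gives every sufficiently large $\varsigma$. Filters with separate outputs decouple, so we obtain any positive combination of such profiles, up to a common factor.

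By Carathéodory's theorem, $m$ atoms suffice in (2). Atoms at $0$ and $\infty$ are obtained by approximation. A diagonal choice of the parameters, $n$ and $N$ completes the proof. ∎

**Proof of Theorem 5.2.** Take $d=3n$ and $s_a=\theta+x_a$, where $(x_1,x_2,x_3)=(-\xi,0,\xi)$ and $\theta\in(1,2)$. Use the output $\|W^Tp\|^2+\vartheta$ with a trained scalar bias, and set $\gamma=2\sqrt{d/N}$.

*The minimizer.* Write $VV^T=\frac12\sqrt{d/N}\,Q$. Minimize over the bias, subtract the value at $Q=0$, and multiply by $N/d$. Since $\operatorname{Var}(z^TQz)=2\|Q\|_F^2$, the resulting quadratic objective converges in law, as $N\to\infty$, to
$$\tfrac12\|Q\|_F^2-\operatorname{tr}((Z-S)Q).$$
Here $Z$ is a GOE matrix with off-diagonal variance $1/d$.

The unique positive semidefinite minimizer is $(Z-S)_+$. Its rank is at most the number of eigenvalues of $Z$ above $\theta-\xi$. Fix $\theta$ close enough to 2. By the semicircle law, for all small $\xi$ this rank is below $\kappa n$ with probability tending to one. On that event $(Z-S)_+$ is also the unique limiting minimizer with $\lceil\kappa n\rceil$ filters. Taking $N$ large in terms of $n$, it suffices to compute its band averages.

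*Its diagonal.* We use the deformed semicircle law [4, 24]. The average diagonal entry of $(z-(Z-S+\theta I))^{-1}$ over band $a$ tends to $1/(\omega(z)+x_a)$, where
$$\omega+\frac13\sum_a\frac1{\omega+x_a}=z,\qquad\operatorname{Im}z>0,\quad\operatorname{Im}\omega>0.$$
The function $\omega$ extends continuously to the real line. Taking imaginary parts gives $\frac13\sum_a|\omega+x_a|^{-2}\le1$, so $|\omega|\ge1-\xi$. By Stieltjes inversion and $\|Z\|\to2$, the band averages of $(Z-S)_+$ tend to $\chi_\xi(x_a)$, where
$$\chi_\xi(x)=\frac1\pi\int_\theta^3(y-\theta)\frac{\operatorname{Im}\omega(y)}{|\omega(y)+x|^2}\,dy.$$

*Convexity.* As $\xi\to0$, $\omega(y)$ tends to the root of $\omega+1/\omega=y$ with $|\omega|\ge1$ and $\operatorname{Im}\omega\ge0$. By dominated convergence, $\chi_\xi$ converges with two derivatives, uniformly for $|x|\le1/2$, to a positive multiple of
$$\chi(x)=\mathbb E\,\frac1{1+(2-Y)x+x^2}.$$
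Here $2-Y$ has density proportional to $(y-\theta)\sqrt{4-y^2}$ on $[\theta,2]$, so $0<Y<1$. Direct differentiation gives
$$(\chi^{-1/2})''(0)=\mathbb EY-\mathbb EY^2+\tfrac34(\mathbb EY)^2>0.$$
For small $\xi$, the function $\chi_\xi^{-1/2}$ is therefore strictly convex on $[-\xi,\xi]$, and (3) fails. ∎
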